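\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\av}{av}

\title{Federated Nonlinear System Identification\\ with an Unknown Feature Map}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $M$ nonlinear dynamical systems that are linear in the same $k$ unknown features. Every client has its own parameters and controller, and records one trajectory of length $T$. Existing guarantees for general feature classes contain a term of order $1/T$ that no number of clients reduces. We replace it by a term that is exponentially small in $T/k$. Under excitation and diversity conditions, a feature map from any class of metric entropy $H$ is learned with squared error $O(H/(MT))$ once $T$ is of order $k\log M$. This is the rate available when all client parameters are known. The noise needs only a finite variance, and we assume neither mixing nor similar parameters. We also prove that length $k\log M$ is necessary, by constructing two feature maps that feedback makes indistinguishable for every $M$. When the features are unknown combinations of a large dictionary, a polynomial-time federated algorithm attains the rate up to logarithmic and conditioning factors.
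\end{abstract}

\section{Introduction}
Many physical systems obey a law of the form $x_{t+1}=\theta\phi(x_t,u_t)+w_t$. The feature map $\phi$ describes physics that a whole fleet shares, such as the shape of a drag or friction curve. The matrix $\theta$ holds the constants that vary between devices. Federated system identification asks how much the devices gain by learning together while their trajectories stay local.

Tupe, Hartman, Varshney and Prakash \cite{tupe} treat the case where $\phi$ is known and the clients' parameters are within $\epsilon$ of each other. Their error bound is the sum of a term that decays as $1/\sqrt M$ and a term proportional to $\epsilon$. They single out the collaborative learning of an unknown $\phi$ as a fundamental open problem.

The difficulty is that every new client brings new unknowns. With $n$ states and $k$ features, fitting everything by least squares gives squared error of order $H/(MT)+nk/T$, where $H$ is the complexity of the feature class \cite{zhangnl}. The second term does not improve with $M$, and a floor of some kind is real. Present noise enters future regressors, so the errors in the local fits are biased and do not cancel across clients \cite{nickell}. It is therefore unclear whether many short trajectories can replace a long one.

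This paper determines how short the trajectories can be. It makes four contributions.
\begin{itemize}
\item \textbf{Pooled rate for every feature class.} For well-conditioned problems we reduce the term $nk/T$ in the feature error to $e^{-cT/k}/T$ (Theorem~\ref{thm:upper}). The rate $H/(MT)$ then holds as soon as $T\gtrsim k\log M$. The controllers may be unknown, different and dependent on the entire past.
\item \textbf{Matching lower bound.} An error $e^{-O(T/k)}/(kT^2)$ is unavoidable, even with infinitely many clients and two candidate maps (Theorem~\ref{thm:lower}). The critical trajectory length is thus $\Theta(k\log M)$.
\item \textbf{Efficient algorithm.} For features in the span of $D$ known functions, we give a globally convergent polynomial-time algorithm whose trajectories can be much shorter than $D$ (Theorem~\ref{thm:alg}).
\item \textbf{Model classes.} Theorem~\ref{thm:upper} covers analytic features with unknown parameters, piecewise affine models with an unknown partition, and nonparametric features (Section~\ref{sec:ex}).
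\end{itemize}

\section{Related Works}
\subsection{System Identification}
Simchowitz et al.\ \cite{simchowitz} replaced mixing by a conditional excitation condition in the analysis of least squares. Musavi et al.\ \cite{musavi} verified that condition for a known analytic feature map. With known features, the bias caused by feedback can be reduced by the decorrelating weights of Deshpande et al.\ \cite{deshpande}, or by running stochastic gradient descent backwards in time as in Jain et al.\ \cite{jain}. Our pilot estimate is of the latter kind. Our main statistic combines this idea with the energy inequality for least-mean-squares filters \cite{hassibi}.

\subsection{Federated Learning}
For independent samples, a shared linear representation can be learned from few samples per client \cite{tripuraneni,collins,duchi}. Du et al.\ \cite{du} analyze nonlinear representations. The closest work to Theorem~\ref{thm:upper} is Zhang et al.\ \cite{zhangnl}, which allows general classes and mixing data. It controls the representation through the joint error of all fitted models, so its bound does not vanish as $M\to\infty$. The closest work to Theorem~\ref{thm:alg} is the DFW algorithm \cite{dfw}. It attains a pooled rate for linear representations from geometrically mixing data, given a good initial point and trajectories longer than $D$. Our excitation condition and mixing do not imply one another.

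\subsection{Federated System Identification}
The papers \cite{fedsysid,tupe} average the models of similar systems with known features. The statistical problem is also that of panel data with feedback, surveyed in \cite{bonhomme}. There, fitting individual intercepts creates a bias of order $1/T$ \cite{nickell}, which forward differencing removes \cite{arellano}. With several individual coefficients, Chamberlain \cite{chamberlain} showed that identification can fail in short panels, and Lee \cite{lee} derived bounds on the identified set. Exponentially shrinking bounds for average effects of discrete regressors appear in \cite{cfhn}. These works do not learn the regressors. To our knowledge, neither the pooled rate nor the critical length was known for a general unknown feature map.

\section{Federated Learning of the Feature Map}
We first state the model. We then give the convergence rate, the lower bound and the efficient algorithm. The longer proofs are in the Appendix.

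\subsection{Preliminaries}
The clients are independent. Client $i\in[M]$ observes
\begin{equation}\label{eq:sys}
x_{t+1}=\theta_i\phi_*(z_t)+w_t,\qquad z_t=(x_t,u_t),\qquad t=0,\dots,T-1,
\end{equation}
where $\theta_i\in\R^{n\times k}$ and $\phi_*$ are unknown. We drop the client index from trajectories. Let $\F_t=\sigma(z_0,\dots,z_t)$, with $z_T=x_T$. For a function $g$ we write $g_t=g(z_t)$.

We use $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for the norm of $L^2(\mu)$, where $\mu$ is a known finite measure on state-input pairs. Only the span of a feature map matters, so we take its $k$ components to be orthonormal in $L^2(\mu)$. The projection onto this span is $\Pi_\phi$. The true map lies in a known class $\Phi$.

\begin{definition}[Feature error]
For a feature map $\phi$, decompose the dynamics of client $i$ as
\[
\theta_i\phi_*=\vartheta_{i,\phi}\,\phi+\Delta_{i,\phi},\qquad \Pi_\phi\Delta_{i,\phi}=0 .
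\]
The feature error and the distance between two maps are
\[
L(\phi)=\frac1M\sum_{i=1}^M\|\Delta_{i,\phi}\|^2,\qquad d(\phi,\phi')=\|\phi'-\Pi_\phi\phi'\|.
\]
\end{definition}
Since $2d^2=\|\Pi_\phi-\Pi_{\phi'}\|_{\rm HS}^2$, the function $d$ is a metric on spans.

Let $\mathcal G$ be the set of linear combinations of the components of any three members of $\Phi$. We assume the following, with known constants, for all clients, $t\ge1$, $g\in\mathcal G$ and $\phi\in\Phi$.
\begin{itemize}
\item Assumption 1 (noise): $\E[w_t\mid\F_t]=0$ and $\E[w_tw_t^\top\mid\F_t]\preceq\sigma^2I$.
\item Assumption 2 (excitation): $\kappa^{-1}\|g\|^2\le\E[g_t^2\mid\F_{t-1}]\le\|g\|^2$.
\item Assumption 3 (leverage): $\E[|\phi_t|^2g_t^2\mid\F_{t-1}]\le B\|g\|^2$, where $B\ge k$.
\item Assumption 4 (diversity): $\|\theta_i\|_\op\le R$ and $\frac1M\sum_i\theta_i^\top\theta_i\succeq\lambda I$, where $\lambda>0$.
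\end{itemize}
The upper constant in Assumption 2 is set to one by scaling $\mu$. Assumption 3 holds if $|\phi|^2\le B$, and typically $B$ is of order $k$. Assumption 4 says that the fleet uses every feature. It gives $\|\vartheta_{i,\phi}\|_\op\le R$ and
\begin{equation}\label{eq:Ld}
\|\Delta_{i,\phi}\|\le R\,d(\phi,\phi_*),\qquad \lambda\, d(\phi,\phi_*)^2\le L(\phi).
\end{equation}

Let $K\in[R,2R\sqrt B]$ be a known constant with $\E[|\Delta_{i,\phi}(z_t)|^2g_t^2\mid\F_{t-1}]\le K^2\|g\|^2$. The value $2R\sqrt B$ always works, because $|\Delta_{i,\phi}|\le R(|\phi_*|+|\phi|)$. Throughout, $c,C,C_0,\dots$ are positive constants that depend only on $\kappa$. Put
\[
\nu^2=\sigma^2+K^2,\qquad Q=\frac{R^2}{\lambda},\qquad \gamma=\frac1{2\kappa B},\qquad \tau=4\kappa^2B,
\]
and, for a sufficiently large $C_0$,
\[
m_0=C_0\Big(B+\frac{n\sigma^2}\lambda\Big)\log(2BQ).
\]

\subsection{Convergence Rate}
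To test a candidate $\phi$, we look for a correlation between $x_{t+1}$ and a direction $g$ outside the span of $\phi$. The client's own term $\vartheta\phi_t$ must first be removed. Projecting it out over the whole trajectory gives weights that depend on future states, and hence on the noise they multiply. We remove it causally instead.

Take $2m$ consecutive transitions and relabel their times $1,\dots,2m$. Let $\chi_t=\mathbf 1\{\gamma|\phi_t|^2\le1\}$ and $a_t=\mathbf 1\{t\le m\}$. For an $\R^n$-valued function $g$, start from $\Gamma_1=0$ and set
\begin{equation}\label{eq:filter}
\zeta_t=\chi_t(a_tg_t-\Gamma_t\phi_t),\qquad
\Gamma_{t+1}=\Gamma_t+\gamma\zeta_t\phi_t^\top,\qquad
S(\phi,g)=\frac1m\sum_{t=1}^{2m}\langle\zeta_t,x_{t+1}\rangle .
\end{equation}
The matrix $\Gamma_t/\gamma$ is the correlation accumulated between the weights and the features. In the first half of the window, the weights collect evidence about $g$. In the second half, they drive $\Gamma_t$ to zero geometrically.

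\begin{lemma}[Causal residuals]\label{lem:filter}
Let $m\ge m_0$, $\varepsilon^2=\frac{\nu^2}{m}e^{-m/(2\tau)}$ and $\Delta=\Delta_{i,\phi}$. Let $g$ be $\F_0$-measurable, with $\Pi_\phi g=0$ and components in the span of $\phi$ and one further member of $\Phi$. Then, conditionally on $\F_0$, the statistic $S=S(\phi,g)$ satisfies
\begin{align}
|\E S|&\le(3\|\Delta\|+\varepsilon)\|g\|,\label{eq:a}\\
\E S&\ge\|g\|^2/(8\kappa)-(3\|\Delta-g\|+\varepsilon)\|g\|,\label{eq:b}\\
\E S^2&\le24\,(\nu^2/m+\|\Delta\|^2)\|g\|^2.\label{eq:c}
\end{align}
\end{lemma}

The mean is exponentially small at the true map, whatever $g$ is. At a wrong map it is positive, provided $g$ roughly matches $\Delta$. A crude estimate of the client's parameters is therefore enough to choose $g$.

Let $b=(1000\kappa)^{-2}$, $\ell=2\kappa\log(6Q/b)$ and $h=\ell/m$. The \emph{pilot} $\hat\vartheta(\phi)$ starts at zero and is updated by
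\begin{equation}\label{eq:pilot}
\hat\vartheta\leftarrow\hat\vartheta+h\chi_t(x_{t+1}-\hat\vartheta\phi_t)\phi_t^\top,\qquad t=m,m-1,\dots,1 .
\end{equation}

\begin{proposition}\label{prop:pilot}
Let $m\ge m_0$, and let $r$ be a fixed $\R^k$-valued function. Conditionally on $\F_0$,
\[
\E\|(\hat\vartheta(\phi)-\vartheta_{i,\phi})\,r\|^2\le\big(b\lambda+3\ell\|\Delta_{i,\phi}\|^2\big)\|r\|^2 .
\]
\end{proposition}

We combine these tools in a tournament in the style of Le Cam and Birg\'e \cite{birge}. Heavy tails are handled by Catoni's function \cite{catoni},
\[
\sat(s)=\operatorname{sgn}(s)\log(1+|s|+s^2/2).
\]
Cut each trajectory into blocks of $4m$ transitions, which gives $N=M\lfloor T/(4m)\rfloor$ blocks in all. Within a block with times $0,\dots,4m-1$, pilots use times $1,\dots,m$, and \eqref{eq:filter} uses times $2m,\dots,4m-1$.

Let $\Phi_0\subset\Phi$ be finite. For $\phi,\phi'\in\Phi_0$, put $r=\phi'-\Pi_\phi\phi'$ and $d=\|r\|$. In block $j$, let $g_j$ be the projection of $\hat\vartheta_j(\phi')\,r$ onto the ball of radius $Rd$ in $L^2(\mu)$. The evidence that $\phi'$ offers against $\phi$ is
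\[
Z(\phi,\phi')=\sum_{j=1}^N\sat\Big(\alpha\Big[S_j(\phi,g_j)-\frac{\|g_j\|^2}{16\kappa}\Big]\Big),\qquad
\alpha=\frac1{2400\kappa\,(\nu^2/m+R^2d^2)} .
\]
Each client sends its share of this table once, and the server returns
\[
\hat\phi\in\arg\min_{\phi\in\Phi_0}\ \max_{\phi'\in\Phi_0}Z(\phi,\phi').
\]

\begin{theorem}[Finite-sample feature error]\label{thm:upper}
Suppose Assumptions 1--4 hold. Let $H\ge1$, and let $\Phi_0$ be a net of $(\Phi,d)$ with radius $(\nu/R)\sqrt{H/(MT)}$ and at most $e^H$ elements. If $m_0\le m\le T/4$ and $N\ge C_0QH$, then with probability at least $1-2e^{-H}$,
\begin{equation}\label{eq:main}
L(\hat\phi)\le C\nu^2\Big(\frac H{MT}+\frac{e^{-m/(2\tau)}}m\Big).
\end{equation}
In particular, if $T\ge C(m_0+B\log M)$, one may take $m=\lceil m_0+2\tau\log(MT)\rceil$, and the bound becomes $C\nu^2H/(MT)$.
\end{theorem}

\begin{remark}
The condition on $N$ concerns the total amount of data. It holds if $M\ge C_0QH$, or if $MT\ge8C_0QHm$. The required length of each trajectory does not involve $H$. By \eqref{eq:Ld}, the learned features represent any system $\theta\phi_*$ with $\|\theta\|_\op\le R$ to squared error $QL(\hat\phi)$, whether or not that system took part. Its own $\theta$ must still be fitted from its own data.
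\end{remark}

\begin{remark}
The first term in \eqref{eq:main} is present even if the $\theta_i$ are known. Let the features depend only on inputs drawn independently from $\mu$, let the noise be $\mathcal N(0,\sigma^2I)$, and let $\frac1M\sum_i\theta_i^\top\theta_i=\lambda I$. Suppose that $\Phi$ has $e^{H'}\ge16$ members with pairwise distances in $[s,4s]$, where $\lambda s^2\le\sigma^2H'/(64MT)$. After a rotation of bases, each is within $\sqrt{32}\,s$ of the first in $L^2(\mu)$. The Kullback--Leibler divergences to the first are then at most $H'/4$. By Fano's inequality, every estimator has $L\ge\lambda s^2/4$ with probability at least $1/2$ on one of these members. So the first term is optimal up to the factor $\nu^2/\sigma^2$ and the difference between global and local entropy.
\end{remark}

\subsection{Lower Bound}
The exponential term in \eqref{eq:main} is also unavoidable, even for a centralized estimator that knows the noise law.

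\begin{theorem}[Feedback hides the feature map]\label{thm:lower}
Let $k\ge5$, $T\ge1$ and $M\ge16(k+1)\log(20k)$. Let the noise be i.i.d.\ standard Laplace and put $W=T$, or let it be i.i.d.\ standard Gaussian and put $W=T(2+\sqrt{2\log(20MT)})$. There is a class $\Phi$ of two maps with the following property. For every estimator $\hat\phi$ based on the $M$ trajectories, some instance satisfying Assumptions 1--4 with
\[
n=1,\quad\kappa=4,\quad B=k,\quad R^2=\sigma^2=2,\quad K^2=3,\quad\lambda=1/(2k+2)
\]
has
\[
\Pr\Big(L(\hat\phi)\ge\frac{e^{-12T/k}}{6000\,kW^2}\Big)\ge\frac25 .
\]
For Laplace noise, neither $\Phi$ nor the bound depends on $M$.
\end{theorem}

\begin{corollary}[Critical length]
Consider two-element classes with the constants of Theorem~\ref{thm:lower}, and let $M\to\infty$ with $M\ge k^5$. An error $O(1/(MT))$ can be guaranteed with probability $0.9$ if $T\ge Ck\log M$. It cannot be guaranteed if $T\le\frac1{24}k\log M$.
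\end{corollary}
\begin{proof}
Here $Q=O(k)$ and $m_0=O(k\log k)$, so Theorem~\ref{thm:upper} with $H=3$ gives the first claim. In the second case, $MT$ times the bound of Theorem~\ref{thm:lower} is at least $c\sqrt M/(k^2\log^2M)$, which diverges.
\end{proof}

\subsection{FedFeat}
The tournament takes time exponential in $H$. This can be avoided when the features are combinations of a known dictionary $\psi$ of $D$ orthonormal functions, that is, when
\begin{equation}\label{eq:dict}
\Phi=\{U^\top\psi:\ U\in\R^{D\times k},\ U^\top U=I\}.
\end{equation}
Let $\Lambda\le R^2$ be a known bound on the largest eigenvalue of $\frac1M\sum_i\theta_i^\top\theta_i$, and let $F=R\sqrt k$.

Algorithm~\ref{alg} first finds a rough subspace by singular value thresholding \cite{svt}. It then alternates between local fits and a shared update, as in \cite{collins,dfw}. The new ingredient is the update direction. Since $S(\phi,g)$ is linear in $g$, a block of client $i$ defines a unique $G_i\in\R^{D\times k}$ with $U^\top G_i=0$ and
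\begin{equation}\label{eq:G}
\langle G_i,Y\rangle=S\big(\phi,\ \hat\vartheta_i(\phi)\,Y^\top\psi\big)\quad\text{whenever }U^\top Y=0,\qquad\text{where }\phi=U^\top\psi .
\end{equation}
It can be computed by at most $kD$ runs of \eqref{eq:filter}.

\begin{algorithm}[h]
\caption{\texttt{FedFeat} (the parameters $J_0,J,s',\eta$ are set in the Appendix)}\label{alg}
\begin{algorithmic}[1]
\State Set $\hat A_i=0\in\R^{n\times D}$. Cut the first half of each trajectory into $J_0$ windows, and drop the first transition of each.
\For{each of the $J_0$ windows}
\State \textbf{Clients:} let $V_i$ be the window average of $(x_{t+1}-\hat A_i\psi_t)\psi_t^\top$. Reset $V_i=0$ if $|V_i|>3F\sqrt D$.
\State \textbf{Server:} stack the blocks $\hat A_i+V_i$ vertically and soft-threshold the singular values at $s'$.
\State \textbf{Server:} project each block onto the Frobenius ball of radius $F$ and return it as $\hat A_i$.
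\EndFor
\State Let $U$ hold the top $k$ right singular vectors of the stacked $\hat A_i$.
\State Assign each client independently and uniformly to one of the groups $I_1,\dots,I_J$. Set $m=\lfloor T/8\rfloor$.
\For{$j=1,\dots,J$}
\State \textbf{Clients in $I_j$:} compute $G_i$ by \eqref{eq:G} from the last $4m$ transitions.
\State \textbf{Server:} replace $U$ by an orthonormal basis of the range of $U+\eta\frac JM\sum_{i\in I_j}G_i$.
\EndFor
\State \textbf{Return} $\hat\phi=U^\top\psi$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Polynomial time]\label{thm:alg}
Suppose Assumptions 1--4 hold for the class \eqref{eq:dict}, and put $P=B+Q+n\sigma^2/\lambda$. If
\[
T\ge C(P^6+B\log M)\qquad\text{and}\qquad M\ge CP^5D\log^2(MT),
\]
then with probability at least $0.9$, \texttt{FedFeat} returns a map with
\[
L(\hat\phi)\le C\Big(\frac\Lambda\lambda\Big)^2\frac{\nu^2\,kD\log(MT)}{MT}.
\]
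It uses $O(\log P+(\Lambda/\lambda)\log(MT))$ rounds and polynomially many matrix operations.
\end{theorem}

\section{Examples}\label{sec:ex}
\subsection{Analytic Features}
Random perturbations excite any one analytic feature map \cite{musavi}. We need them to excite a whole family at once, including the differences of nearly equal members.

\begin{proposition}\label{prop:analytic}
Let $\mathcal B\subset\R^p$ and $\mathcal Z$ be closed balls. Let $\phi_\beta(z)$ be jointly real-analytic near $\mathcal B\times\mathcal Z$, with linearly independent components for every $\beta\in\mathcal B$. Suppose that $z_t\in\mathcal Z$ always. Suppose also that, for fixed $p_0,r_0>0$, the law of $z_t$ given $\F_{t-1}$ dominates $p_0$ times the uniform law on some ball of radius $r_0$. Then, for a suitable multiple $\mu$ of Lebesgue measure on $\mathcal Z$, the orthonormalized family satisfies Assumptions 2 and 3 with constants independent of $M$ and $T$.
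\end{proposition}

This applies to bounded trajectories under inputs $u_t=\pi_i(x_t)+\eta_t$, as used in \cite{tupe,musavi}. It suffices that the policies be uniformly Lipschitz and that the independent noises $w_t,\eta_t$ have densities bounded below near zero. The span is a Lipschitz function of $\beta$, so we can take $H=O(p\log(MT))$. With the other constants fixed and $MT$ large, Theorem~\ref{thm:upper} gives $L(\hat\phi)=O(p\log(MT)/(MT))$ for $T\gtrsim\log M$.

\subsection{Piecewise Affine and Nonparametric Features}
Suppose the law of $z_t$ given $\F_{t-1}$ has a $\mu$-density between $1/\kappa$ and $1$. Then Assumptions 2 and 3 hold for \emph{every} class with $|\phi|^2\le B$. The density bounds are needed only on a region of interest, since multiplying both sides of \eqref{eq:sys} by the indicator that $z_t$ lies in the region changes none of the proofs. Let this region be a cube in $\R^{n_z}$, with $\mu$ a multiple of Lebesgue measure. For $T\gtrsim\log M$ and large $MT$ we obtain the following.
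\begin{itemize}
\item \emph{Piecewise affine models with an unknown partition.} Let the cells be polyhedra described by $p$ numbers (unit normals and offsets), each containing a ball of fixed radius. Changing these numbers by $\delta$ changes each cell by volume $O(\delta)$, and the span by $O(\sqrt\delta)$. Hence $L(\hat\phi)=O(p\log(MT)/(MT))$.
\item \emph{Features in a H\"older ball of smoothness $s$.} The entropy at scale $\delta$ is $O(\delta^{-n_z/s})$. Hence $L(\hat\phi)=O((MT)^{-2s/(2s+n_z)})$, the classical rate for $MT$ independent samples of one function.
\end{itemize}

\section{Conclusion}
A shared feature map can be learned from heterogeneous closed-loop systems at the rate of the pooled data. In the worst case, this requires trajectories of length $\Theta(k\log M)$ and no more. Under Assumptions 1--4, this settles the statistical side of the question raised in \cite{tupe}.

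Some questions remain. The constants in the exponents of Theorems~\ref{thm:upper} and~\ref{thm:lower} differ. Our polynomial-time guarantee is limited to dictionary classes and has a larger burn-in. The lower bound uses controllers that have memory and are unknown to the estimator, so shorter trajectories may suffice in narrower models. Finally, Assumption 2 excludes features that grow without bound along a trajectory.

\appendix
Assumptions 2 and 3 extend to vector-valued functions by summing over components, and to functions with $\F_{t-1}$-measurable coefficients. Since $1-\chi_t\le\gamma|\phi_t|^2$, they give
\begin{equation}\label{eq:trunc}
\E[\chi_t|g_t|^2\mid\F_{t-1}]\ge(\kappa^{-1}-\gamma B)\|g\|^2=\|g\|^2/(2\kappa).
\end{equation}
We have $\ell\le C\log(2BQ)$ and $\nu^2/R^2\le\sigma^2/\lambda+4B$. Hence $m\ge m_0$ implies
\begin{equation}\label{eq:m0}
h\le\gamma,\qquad 6hn\sigma^2\le b\lambda,\qquad \ell\nu^2/m\le R^2 .
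\end{equation}

We also use the matrix Chernoff bounds \cite[Thm.~5.1.1]{tropp}. Let $X$ be a sum of independent positive semidefinite $p\times p$ matrices, each of norm at most $a$. Then
\begin{equation}\label{eq:chernoff}
\E\|X\|_\op\le2\|\E X\|_\op+a\log p,\qquad
\Pr\big(\lambda_{\min}(X)\le\tfrac12\lambda_{\min}(\E X)\big)\le p\,e^{-\lambda_{\min}(\E X)/(8a)}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:filter}}
The matrix $\Gamma_t$ is $\F_{t-1}$-measurable, and $\zeta_t$ is $\F_t$-measurable.

\emph{Energy inequality.} We have $\langle\zeta_t,\Gamma_t\phi_t\rangle=\langle\zeta_t,a_tg_t\rangle-|\zeta_t|^2$ and $\gamma|\phi_t|^2|\zeta_t|^2\le|\zeta_t|^2$. Expanding $|\Gamma_{t+1}|^2$ gives
\begin{equation}\label{eq:energy}
\frac{|\Gamma_{t+1}|^2-|\Gamma_t|^2}{\gamma}\le2\langle\zeta_t,a_tg_t\rangle-|\zeta_t|^2=\chi_t\big(a_t|g_t|^2-|\Gamma_t\phi_t|^2\big).
\end{equation}
Summing over $t$, and then applying Cauchy--Schwarz, we obtain the pathwise bounds
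\begin{equation}\label{eq:passive}
\sum_{t\le2m}|\zeta_t|^2\le2\sum_{t\le m}\langle\zeta_t,g_t\rangle,\qquad
\sum_{t\le2m}|\zeta_t|^2\le4\sum_{t\le m}|g_t|^2 .
\end{equation}
In particular $\E\sum_t|\zeta_t|^2\le4m\|g\|^2$. Thus every $\F_0$-measurable $v$ with components in $\mathcal G$ satisfies
\begin{equation}\label{eq:cs}
\Big|\E\sum_{t\le2m}\langle\zeta_t,v_t\rangle\Big|\le\sqrt{4m}\,\|g\|\,\sqrt{2m}\,\|v\|\le3m\|g\|\|v\|.
\end{equation}
Orthonormality gives $\|\Gamma_t\phi\|=|\Gamma_t|$. The last expression in \eqref{eq:energy} and \eqref{eq:trunc} then yield
\[
\E|\Gamma_{t+1}|^2\le(1-1/\tau)\E|\Gamma_t|^2+\gamma a_t\|g\|^2 .
\]
Since $\gamma\tau=2\kappa$, it follows that
\begin{equation}\label{eq:decay}
\E|\Gamma_{m+1+j}|^2\le2\kappa e^{-j/\tau}\|g\|^2,\qquad 0\le j\le m.
\end{equation}

\emph{Decomposition.} Write $\vartheta=\vartheta_{i,\phi}$. From $x_{t+1}=\vartheta\phi_t+w_t+\Delta_t$ we get
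\[
S=\frac{\langle\Gamma_{2m+1},\vartheta\rangle}{\gamma m}+\frac1m\sum_t\langle\zeta_t,w_t\rangle+\frac1m\sum_t\langle\zeta_t,\Delta_t\rangle=:S_1+S_2+S_3 .
\]
By \eqref{eq:decay}, $|\vartheta|^2\le kR^2\le B\nu^2$ and $m\ge m_0$,
\[
\E S_1^2\le8\kappa^3B^3\nu^2m^{-2}e^{-m/\tau}\|g\|^2\le\varepsilon^2\|g\|^2 .
\]
The terms of $S_2$ are martingale differences, so $\E S_2=0$ and $\E S_2^2\le4\sigma^2\|g\|^2/m$. Now \eqref{eq:cs} with $v=\Delta$ proves \eqref{eq:a}.

\emph{Lower bound on the mean.} Since $\Pi_\phi g=0$, we have $\|g-\Gamma_t\phi\|\ge\|g\|$. Hence $\E|\zeta_t|^2\ge\|g\|^2/(2\kappa)$ for $t\le m$, and \eqref{eq:passive} gives
\[
\E\sum_{t\le m}\langle\zeta_t,g_t\rangle\ge m\|g\|^2/(4\kappa).
\]
For $t>m$ we have $\E|\zeta_t|^2\le\E|\Gamma_t|^2$. By \eqref{eq:decay},
\[
\Big|\E\sum_{t>m}\langle\zeta_t,g_t\rangle\Big|\le\sqrt{2\kappa}\,\|g\|^2\sum_{j\ge0}e^{-j/(2\tau)}\le3\tau\sqrt{2\kappa}\,\|g\|^2\le\frac{m\|g\|^2}{8\kappa}.
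\]
Combining these two bounds with \eqref{eq:cs} for $v=\Delta-g$ proves \eqref{eq:b}.

\emph{Second moment.} By Cauchy--Schwarz and \eqref{eq:passive},
\[
\E S_3^2\le\frac4{m^2}\sum_{s\le m}\sum_{t\le2m}\E|g_s|^2|\Delta_t|^2 .
\]
A term with $s\ne t$ is at most $\|g\|^2\|\Delta\|^2$, by conditioning on the past of the later time. A term with $s=t$ is at most $K^2\|g\|^2$. Thus $\E S_3^2\le(8\|\Delta\|^2+4K^2/m)\|g\|^2$, and $S^2\le3(S_1^2+S_2^2+S_3^2)$ proves \eqref{eq:c}. \qed

\subsection{Proof of Proposition~\ref{prop:pilot}}
Fix $v\in\R^k$. Put $v_1=v$, $\xi_t=\chi_t\langle\phi_t,v_t\rangle$ and $v_{t+1}=v_t-h\xi_t\phi_t$. Unrolling \eqref{eq:pilot} gives $\hat\vartheta v=h\sum_{t\le m}\xi_tx_{t+1}$. Since $h\sum_t\xi_t\phi_t=v-v_{m+1}$,
\[
(\hat\vartheta-\vartheta)v=-\vartheta v_{m+1}+h\sum_t\xi_tw_t+h\sum_t\xi_t\Delta_t .
\]
Because $h\le\gamma$, we have $|v_{t+1}|^2\le|v_t|^2-h\xi_t^2$. This gives $h\sum_t\xi_t^2\le|v|^2$ and, by \eqref{eq:trunc}, $\E|v_{m+1}|^2\le e^{-\ell/(2\kappa)}|v|^2$.

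Each $\xi_t$ is $\F_t$-measurable. We bound the noise sum by martingale orthogonality and the last sum by Cauchy--Schwarz:
\[
\E|(\hat\vartheta-\vartheta)v|^2\le3\big(R^2e^{-\ell/(2\kappa)}+hn\sigma^2+hm\|\Delta\|^2\big)|v|^2\le(b\lambda+3\ell\|\Delta\|^2)|v|^2 .
\]
The last step uses the definition of $\ell$ and \eqref{eq:m0}. Take $v=r(z)$ and integrate against $\mu$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
Put
\[
\rho^2=\frac{\nu^2}m\Big(\frac HN+e^{-m/(2\tau)}\Big).
\]
Since $mN\ge MT/8$, it suffices to prove $L(\hat\phi)\le C\rho^2$. We have $\varepsilon\le\rho$, and some $\phi_0\in\Phi_0$ has $R\,d(\phi_0,\phi_*)\le\rho$. In particular $\|\Delta_{i,\phi_0}\|\le\rho$ for every $i$. Taking $C_0$ large makes $Qm\rho^2/\nu^2$ as small as we wish. Together with \eqref{eq:m0}, this gives $\rho^2\le\nu^2/m$ and $3\ell\rho^2\le b\lambda$.

\emph{One block.} We need only the pairs $(\phi,\phi')$ in which one map is $\phi_0$. Fix a block of client $i$. Write $g$ for its direction, $\Delta=\Delta_{i,\phi}$ and $S'=S(\phi,g)-\|g\|^2/(16\kappa)$. Let $\E_0$ and $\E_1$ denote conditional expectations at block times $0$ and $2m-1$. The direction $g$ is known at time $m+1\le2m-1$, so Lemma~\ref{lem:filter} applies to $\E_1$.

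If $\phi=\phi_0$, then $\|\Delta\|\le\rho$. If $\phi'=\phi_0$, apply $I-\Pi_\phi$ to $\theta_i\phi_*=\vartheta_{i,\phi_0}\phi_0+\Delta_{i,\phi_0}$ to get
\begin{equation}\label{eq:close}
\|\Delta-\vartheta_{i,\phi_0}r\|\le\rho,\qquad\|\vartheta_{i,\phi_0}r\|\le Rd .
\end{equation}
In both cases $\|\Delta\|^2\le2\nu^2/m+2R^2d^2$. By \eqref{eq:c} and $\|g\|\le Rd$,
\[
\E_1S'^2\le145\,(\nu^2/m+R^2d^2)\|g\|^2 .
\]
Catoni's function satisfies $e^{\pm\sat(s)}\le1\pm s+s^2/2$, because $(1+s+s^2/2)(1-s+s^2/2)\ge1$. The choice of $\alpha$ therefore gives
\begin{equation}\label{eq:mgf}
\E_1e^{\pm\sat(\alpha S')}\le1\pm\alpha\E_1S'+\alpha\|g\|^2/(32\kappa).
\end{equation}

\emph{There is little evidence against $\phi_0$.} Let $\phi=\phi_0$. By \eqref{eq:a} and \eqref{eq:mgf},
\[
\E_1e^{\sat(\alpha S')}\le1+\alpha\big(4\rho\|g\|-\|g\|^2/(32\kappa)\big)\le1+128\kappa\alpha\rho^2\le e^{m\rho^2/\nu^2}.
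\]
These bounds multiply, by successive conditioning within a client and independence between clients. Apply Markov's inequality and a union bound over $\phi'$. With probability at least $1-e^{-H}$,
\begin{equation}\label{eq:null}
\max_{\phi'}Z(\phi_0,\phi')\le2H+Nm\rho^2/\nu^2\le3Nm\rho^2/\nu^2 .
\end{equation}

\emph{The map $\phi_0$ refutes every poor candidate.} Let $\phi'=\phi_0$ and $y=3\|\Delta-g\|+\varepsilon$. By \eqref{eq:b} and \eqref{eq:mgf},
\[
\E_1e^{-\sat(\alpha S')}\le1-\alpha\big(\|g\|^2/(32\kappa)-y\|g\|\big).
\]
We have $y\|g\|\le\|g\|^2/(64\kappa)+16\kappa y^2$ and $\|g\|^2\ge\frac12\|\Delta\|^2-\|\Delta-g\|^2$. Hence
\begin{equation}\label{eq:gain}
\frac{\|g\|^2}{32\kappa}-y\|g\|\ge\frac{\|\Delta\|^2}{128\kappa}-161\kappa\big(\|\Delta-g\|^2+\varepsilon^2\big).
\end{equation}
By \eqref{eq:close}, the projection that defines $g$ does not increase the distance to $\vartheta_{i,\phi_0}r$. Proposition~\ref{prop:pilot} for $\phi_0$ thus gives
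\[
\E_0\|\Delta-g\|^2\le2\rho^2+4b\lambda d^2 .
\]
The triangle inequality and \eqref{eq:Ld} give
\begin{equation}\label{eq:tri}
\lambda d^2\le2L(\phi)+2\rho^2 .
\end{equation}
Since $161\kappa\cdot8b\le1/(256\kappa)$, we conclude that
\[
\E_0e^{-\sat(\alpha S')}\le\exp\Big(-\alpha\Big[\frac{\|\Delta_{i,\phi}\|^2}{128\kappa}-\frac{L(\phi)}{256\kappa}-C\rho^2\Big]\Big).
\]
Every client has the same number of blocks, so the brackets average to $L(\phi)/(256\kappa)-C\rho^2$. Multiply over blocks and take a union bound as before. With probability at least $1-e^{-H}$,
\begin{equation}\label{eq:alt}
Z(\phi,\phi_0)\ge\alpha N\big(L(\phi)/(256\kappa)-C\rho^2\big)-2H\qquad\text{for all }\phi\in\Phi_0 ,
\end{equation}
where $\alpha$ is the value for the pair $(\phi,\phi_0)$.

\emph{Conclusion.} By the definition of $\hat\phi$, we have $Z(\hat\phi,\phi_0)\le\max_{\phi'}Z(\phi_0,\phi')$. Combining \eqref{eq:null}, \eqref{eq:alt} and $\alpha\le m/\nu^2$ gives $\alpha L(\hat\phi)\le Cm\rho^2/\nu^2$. Substituting $\alpha$ and using \eqref{eq:tri},
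\[
L(\hat\phi)\le C\rho^2+C\,\frac{Qm\rho^2}{\nu^2}\big(L(\hat\phi)+\rho^2\big).
\]
Here $C$ does not depend on $C_0$. For large $C_0$ the last coefficient is at most $1/2$, and \eqref{eq:main} follows. For the final claim, the stated $m$ is at most $T/4$ and has $e^{-m/(2\tau)}\le1/(MT)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
We build two random fleets with different feature maps. The first runs in open loop. The controllers of the second reproduce the trajectory law of the first.

\emph{The two maps.} Let $q=k+1$ and $\beta=e^{-6T/k}/(8W)$. Inputs take values in $[q]$, the features depend only on the input, and $\mu$ gives mass $2/q$ to each input value. For $s\in\{0,\beta\}$ and $u\le3$, define the angle
\[
a_s(u)=2\pi u/3+s\mathbf 1\{u=3\}.
\]
Let $\phi_s$ be an orthonormal basis for the span of the indicators of $4,\dots,q$ and the functions $\mathbf 1\{u\le3\}\cos a_s(u)$ and $\mathbf 1\{u\le3\}\sin a_s(u)$.

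On $\{1,2,3\}$, the span of $\phi_0$ is the plane orthogonal to $(1,1,1)$. The span of $\phi_\beta$ contains $(\sqrt3/2,-\sqrt3/2,\sin\beta)$. Hence
\begin{equation}\label{eq:sep}
d(\phi_0,\phi_\beta)\ge\sin\beta/\sqrt6\ge\beta/3 .
\end{equation}

In fleet $s$, each client independently draws a uniform angle $\omega$ and fair signs $\xi_4,\dots,\xi_q$. Its dynamics are $x_0=0$ and $x_{t+1}=f(u_t)+w_t$, where
\[
f(u)=\cos(\omega-a_s(u))\quad(u\le3),\qquad f(u)=\xi_u\quad(u\ge4).
\]
Thus $f=\theta\phi_s$ for a row vector $\theta$. We condition on the signs while constructing the controllers.

\emph{The controllers.} In fleet $\beta$, the inputs are independent and uniform. Let $p_t$ be the posterior density of $\omega$ in this fleet, given $u_0,x_1,\dots,u_{t-1},x_t$. It is a function of the history, so it can also be evaluated in fleet $0$.

For fleet $0$ we define densities $\tilde p_t$ recursively, starting from the uniform density. Given $\tilde p_t$, put
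\[
\tilde p_t^{\,u}(\omega)=p_t(\omega+\beta\mathbf 1\{u=3\})\quad(u\le3),\qquad
\tilde p_t^{\,u}=\frac{\tilde p_t-\frac1q\sum_{v\le3}\tilde p_t^{\,v}}{1-3/q}\quad(u\ge4).
\]
These functions integrate to one, and their average over $u\in[q]$ is $\tilde p_t$. A client with angle $\omega$ chooses $u_t=u$ with probability
\begin{equation}\label{eq:policy}
\frac{\tilde p_t^{\,u}(\omega)}{q\,\tilde p_t(\omega)} .
\end{equation}
After $x_{t+1}$ is observed, set $\tilde p_{t+1}(\omega)=p_{t+1}(\omega+\beta\mathbf 1\{u_t=3\})$ if $u_t\le3$, and $\tilde p_{t+1}=\tilde p_t^{\,u_t}$ otherwise. In the latter case $p_{t+1}=p_t$.

For Laplace noise, $\log p_t$ is always $W$-Lipschitz. For Gaussian noise, its Lipschitz constant is at most $\sum_{j=1}^t(|x_j|+1)$. In the Gaussian case, a client switches permanently to uniform inputs if this sum exceeds $W$.

\emph{The controllers are well defined and exciting.} Put $\delta=e^{\beta W}-1\le\frac14e^{-6T/k}$ and $e_t=\sup_\omega|\tilde p_t/p_t-1|$. Before a switch,
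\[
\sup_\omega|\tilde p_t^{\,u}/p_t-1|\le\delta\quad(u\le3),\qquad
\sup_\omega|\tilde p_t^{\,u}/p_t-1|\le\frac{e_t+\delta/q}{1-3/q}\quad(u\ge4).
\]
The same bounds hold for $e_{t+1}$ when $u_t=u$. If $e'$ denotes either bound, then
\[
e'+\frac\delta3\le\max\Big\{\frac{4\delta}3,\ \frac{e_t+\delta/3}{1-3/q}\Big\}.
\]
Since $e_0=0$ and $3/q\le1/2$, all these errors are at most
\[
\tfrac43\delta(1-3/q)^{-T}\le\tfrac43\delta e^{6T/k}\le\tfrac13 .
\]
So all the densities are positive, and \eqref{eq:policy} lies in $[1/(2q),2/q]$.

\emph{The trajectory laws agree.} Suppose that $\tilde p_t$ is the posterior of $\omega$ in fleet $0$, as it is for $t=0$. By \eqref{eq:policy}, the input $u_t$ is uniform given the history, and the posterior after $u_t=u$ is $\tilde p_t^{\,u}$.

If $u\ge4$, then $x_{t+1}$ has the same law in both fleets and says nothing about $\omega$. If $u\le3$, then $\omega'=\omega+\beta\mathbf 1\{u=3\}$ has density $p_t$, and
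\[
\cos(\omega-a_0(u))=\cos(\omega'-a_\beta(u)).
\]
So $(\omega',x_{t+1})$ has the conditional law that $(\omega,x_{t+1})$ has in fleet $\beta$. In both cases the next observation has the same law in the two fleets, and the new posterior is $\tilde p_{t+1}$.

By induction, the trajectory laws are identical for Laplace noise. For Gaussian noise, they agree on the event that no client switches. That event contains $\{\max_{i,t}|w_t|\le\sqrt{2\log(20MT)}\}$, which has probability at least $0.9$. In either case, the laws of the full data are within $0.1$ in total variation.

\emph{The assumptions.} Assumption 1 is clear. The bounds on \eqref{eq:policy} give Assumption 2 with $\kappa=4$. Orthonormality gives $|\phi_s(u)|^2\le q/2\le k$, and $|\theta|^2=\|f\|^2\le2$. The residual of $f$ on either map is a projection of $(f(1),f(2),f(3))$, so $K^2=3$ is valid.

The eigenvalues of $\E\theta^\top\theta$ are $2/q$ on the indicators and at least $\frac2q(\frac34-\frac\beta2)\ge\frac1q$ on the remaining plane. By \eqref{eq:chernoff}, Assumption 4 with $\lambda=1/(2q)$ fails with probability at most $ke^{-M/(16q)}\le1/20$.

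\emph{Conclusion.} By \eqref{eq:sep} and the total variation bound, in one of the fleets $d(\hat\phi,\phi_*)\ge\beta/6$ with probability at least $0.45$. So some realization of the parameters satisfies Assumption 4 and has this error with probability at least $2/5$. On this event, \eqref{eq:Ld} gives
\[
L(\hat\phi)\ge\frac{\beta^2}{72q}\ge\frac{e^{-12T/k}}{6000\,kW^2},
\]
as claimed. \qed

\subsection{Proof of Theorem~\ref{thm:alg}}
Write $\phi_*=U_*^\top\psi$ and $A_i=\theta_iU_*^\top$. Let $A$ and $\hat A$ be the stacked matrices, and let $d$ be the distance from $U^\top\psi$ to $\phi_*$. The parameters are
\begin{gather*}
\eta=\frac{c_1}\Lambda,\qquad \bar d^{\,2}=\frac{c_2}{\ell Q},\qquad J_0=\lceil C_1\log P\rceil,\qquad J=\Big\lceil C_1\frac\Lambda\lambda\log(MT)\Big\rceil,\\
s^2=\frac{c_3\lambda\bar d^{\,2}}{kJ_0},\qquad s'=s\sqrt{280J_0M}.
\end{gather*}
We choose $c_1,c_2,c_3$ small in this order, then $C_1$ large, and finally the constant in the hypotheses large.

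\emph{First stage.} Condition on the earlier windows. Let $m'=\lfloor T/(2J_0)\rfloor-1$ be the window length, and let $\Sigma_i$ be the window average of $\E[\psi_t\psi_t^\top\mid\F_{t-1}]$. Then $\kappa^{-1}I\preceq\Sigma_i\preceq I$. Before any reset,
\[
V_i=(A_i-\hat A_i)\Sigma_i+\Xi_i ,
\]
where the $\Xi_i$ are independent and each is a sum of two martingale averages. We have $|A_i-\hat A_i|\le2F$. For a unit vector $v$, the function $v^\top\psi$ is a component of a member of $\Phi$. Assumptions 1--3 therefore give
\[
\E|\Xi_iv|^2\le2(n\sigma^2+4F^2B)/m'\le s^2 ,
\]
where the last step uses $T\ge CP^6$.

A reset requires $|\Xi_i|>F\sqrt D$, which has probability at most $s^2/F^2$. Without a reset, $|\Xi_i|\le5F\sqrt D$. Let $\Xi$ stack the $\Xi_i$, with zero blocks for the clients that reset. By \eqref{eq:chernoff} and the hypothesis on $M$,
\[
\E\Big[\|\Xi\|_\op^2+\sum_{i\text{ reset}}|\hat A_i-A_i|^2\Big]\le2Ms^2+25F^2D\log D+4Ms^2\le7Ms^2 .
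\]
By Markov's inequality, with probability at least $39/40$ the bracket is at most $s'^2$ in every window. On this event, the matrix that the server thresholds is within $(1-1/\kappa)|\hat A-A|+s'$ of $A+\Xi$.

Thresholding $A+\Xi$ gives a matrix of rank at most $k$, by Weyl's inequality. That matrix is within $2s'$ of $A$ in operator norm, and hence within $3s'\sqrt k$ in Frobenius norm. Soft thresholding is a proximal map \cite[Thm.~2.1]{svt}, so it is nonexpansive. The blockwise projection is also nonexpansive, and it fixes $A$. Each round therefore gives
\[
|\hat A^+-A|\le(1-1/\kappa)|\hat A-A|+4s'\sqrt k .
\]
Since $A$ has rank $k$, the top singular vectors of the final $\hat A$ satisfy
\[
\sqrt{M\lambda}\,d\le|A(I-UU^\top)|\le2|\hat A-A|\le2e^{-J_0/\kappa}F\sqrt M+8\kappa s'\sqrt k .
\]
By the choice of $c_3$ and $C_1$, the first stage ends with $d^2\le\bar d^{\,2}/100$.

\emph{The groups.} Write $\av=\frac JM\sum_{i\in I_j}$. The hypotheses make $Q^2J^2kD/M$ as small as we wish. The matrix $\av\theta_i^\top\theta_i$ has mean $\frac1M\sum_i\theta_i^\top\theta_i$ and mean squared Frobenius deviation at most $JkR^4/M$. By Chebyshev's inequality, with probability at least $0.98$ every group satisfies
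\[
\av1\le2,\qquad\tfrac\lambda2I\preceq\av\theta_i^\top\theta_i\preceq2\Lambda I .
\]
We condition on such an assignment.

\emph{One round of the second stage.} Condition on the earlier rounds and on the data preceding the last blocks, and suppose $d\le\bar d$. Put $X=U_*(U^\top U_*)^{-1}-U$. Its singular values are the tangents of the principal angles, so $|X|^2\le d^2+2d^4\le2d^2$. Moreover $U^\top X=0$, and for the current map
\[
\vartheta_i=\theta_iU_*^\top U,\qquad\Delta_i=\vartheta_iX^\top\psi .
\]
Let $G=\av G_i$. Since $U_*=(U+X)U^\top U_*$, the next distance satisfies $d_+\le|X-\eta G|$.

Put $L_j=\av\|\Delta_i\|^2\ge\lambda d^2/2$. For $c_2\le b/3$ we have $3\ell\|\Delta_i\|^2\le b\lambda$. Proposition~\ref{prop:pilot} then gives, for every fixed $Y\in\R^{D\times k}$,
\begin{equation}\label{eq:Y}
\E|(\hat\vartheta_i-\vartheta_i)Y^\top|^2\le2b\lambda|Y|^2,\qquad\av\E|\hat\vartheta_iY^\top|^2\le5\Lambda|Y|^2 .
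\end{equation}
Take $Y=X$ in \eqref{eq:G}. By \eqref{eq:b}, \eqref{eq:gain} and \eqref{eq:Y},
\[
\E\langle G,X\rangle\ge\frac{L_j}{128\kappa}-161\kappa(8b\lambda d^2+2\varepsilon^2)\ge\frac{L_j}{256\kappa}-C\varepsilon^2 .
\]
Next, \eqref{eq:a}, \eqref{eq:Y} and Cauchy--Schwarz give $|\E G|^2\le C\Lambda(L_j+\varepsilon^2)$. The $G_i$ are independent. Summing \eqref{eq:c} over an orthonormal basis of $\{Y:U^\top Y=0\}$ gives
\[
\E|G-\E G|^2\le\frac JM\av\E|G_i|^2\le C\Lambda\frac{JkD}M\Big(\frac{\nu^2}m+R^2d^2\Big).
\]
Put $\rho^2=\nu^2JkD/(mM)$. Then $\varepsilon\le\rho$, because $m\ge2\tau\log M$. Also $JkDR^2d^2/M\le\lambda d^2\le2L_j$. Thus $\E|G|^2\le C\Lambda(L_j+\rho^2)$. Expanding $|X-\eta G|^2$, and taking $c_1$ and then $c_2$ small, we obtain
\begin{equation}\label{eq:rec}
\E d_+^2\le d^2+2d^4-\frac{\eta L_j}{256\kappa}+\frac{C\rho^2}\Lambda\le\Big(1-\frac{c\lambda}\Lambda\Big)d^2+\frac{C\rho^2}\Lambda .
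\end{equation}

\emph{Iteration.} Stop the process when $d$ first exceeds $\bar d$. By \eqref{eq:rec}, Markov's inequality and \eqref{eq:m0}, this happens with probability at most
\[
0.01+\frac{CJ\rho^2}{\Lambda\bar d^{\,2}}\le0.01+\frac{CQ^2J^2kD}M\le0.02 .
\]
Iterating \eqref{eq:rec} shows that the final distance satisfies
\[
\E[d^2\,\mathbf 1\{\text{not stopped}\}]\le e^{-cJ\lambda/\Lambda}+C\rho^2/\lambda .
\]
The first term is at most $1/(MT)\le\rho^2/\lambda$, because $\nu^2\ge\lambda$. Markov's inequality now gives $d^2\le C\rho^2/\lambda$, except with a further probability $0.02$. The four failure probabilities sum to less than $0.1$. Finally, $L(\hat\phi)\le\Lambda d^2$ gives the stated bound. \qed

\subsection{Proof of Proposition~\ref{prop:analytic}}
Up to scaling, every member of $\mathcal G$ has the form $g_a=\sum_{j\le3}v_j^\top\phi_{\beta_j}$, where $a=(\beta_j,v_j)_{j\le3}$ ranges over a product of closed balls. We claim that there is a constant $C'$ such that
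\begin{equation}\label{eq:doubling}
\|g_a\|_{C^1(\mathcal Z)}\le C'\sup_{|z-y|\le r_0}|g_a(z)|
\end{equation}
for all $a$ and all balls $\{|z-y|\le r_0\}\subset\mathcal Z$. Uniform inequalities of this type for analytic families are known \cite{brudnyi}. We include a short proof.

Let $\mathcal E$ be the set of $(a,y,\delta)$ with $0<\delta<1$ and
\[
\sup_{|z-y|\le r_0}|g_a(z)|<\delta\|g_a\|_{C^1(\mathcal Z)} .
\]
This set is bounded. It is subanalytic, because it is defined by analytic inequalities and quantifiers over compact balls \cite{bm}. If \eqref{eq:doubling} fails, its closure contains a point with $\delta=0$. The curve selection lemma \cite{hironaka} then gives a real-analytic arc $(a(s),y(s),\delta(s))$ that has $\delta(0)=0$ and lies in $\mathcal E$ for small $s>0$.

The function $g_{a(s)}(z)$ is analytic in $(s,z)$, and the strict inequality shows that it is not identically zero. Hence $g_{a(s)}=s^j(G+O(s))$ in $C^1(\mathcal Z)$, for some $j\ge0$ and some analytic $G\not\equiv0$. Dividing by $s^j$ and letting $s\to0$ shows that $G$ vanishes on a ball. This contradicts the identity theorem, so \eqref{eq:doubling} holds.

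By \eqref{eq:doubling} and the mean value theorem, $|g_a|\ge\|g_a\|_{C^1(\mathcal Z)}/(2C')$ on a fixed fraction of every such ball. Therefore the three quantities
\[
\E[g_a(z_t)^2\mid\F_{t-1}],\qquad\int_{\mathcal Z}g_a^2\,dz,\qquad\sup_{\mathcal Z}g_a^2
\]
are comparable, uniformly in $a$. Scaling $\mu$ gives Assumption 2. For an orthonormalized map, $|\phi(z)|^2=\sup_{|v|=1}(v^\top\phi(z))^2$ and $\|v^\top\phi\|=1$. So $|\phi|^2$ is uniformly bounded, which gives Assumption 3. \qed

\end{document}
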